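# A SHORT PROOF OF THE COMBINATORIAL DUAL BOUNDS ON THE LEAST COST INFLUENCE PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The Least Cost Influence Problem asks for the cheapest incentives that spread a behavior to a prescribed fraction of a network. Melo, Vignatti, Miyazawa and Ota obtained lower bounds for it by contracting strongly connected components. We give a shorter proof of their bounds, for every positive fraction, from a single chain of inequalities. The idea is to pool the incentives inside each component and to note that a set that confines the diffusion in the contracted graph also confines it in the original one. The proof uses no propagation graph, no acyclicity and no algorithm for acyclic instances, and it remains valid for every partition of the vertices.

**Keywords:** combinatorial optimization, threshold model, dual bounds.

## 1 INTRODUCTION

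People often take up a new behavior only after enough of their contacts have done so (Granovetter, 1978). A campaign can exploit this by paying a few individuals and letting the network persuade the others. Kempe et al. (2003) studied how to choose a given number of individuals to maximize the spread, and Chen (2009) studied the smallest set that reaches a given fraction of the network. Demaine et al. (2014) allowed partial payments. Minimizing the total payment leads to the LEAST COST INFLUENCE PROBLEM (LCIP), for which Fischetti et al. (2018) and Günneç et al. (2020) developed exact methods.

Melo et al. (2023) proposed a linear-time lower bound for use in branch-and-bound. Their main result (Theorem 1) is that this bound is valid. Their Theorem 3 extends the approach to partial adoption, through a vertex-weighted problem on the graph $H$ of strongly connected components. The two theorems are proved separately. The first proof extracts an acyclic propagation graph from an optimal solution, selects a source of it in each component, distinguishes the sources of $H$ from its other vertices, and invokes the solution of the LCIP on acyclic graphs (Günneç et al., 2020). The second proof returns to the propagation graph, computes new incentives on $H$, and compares them with the original ones. These incentives are feasible because $H$ is acyclic.

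Related arguments also follow the order of activation. Fischetti et al. (2018) and Chen et al. (2022) derive valid inequalities from the fact that an activated cycle must be started by a full payment or by outside influence. Como et al. (2026, Corollary 4.3) prove a different bound for full adoption. They rewrite the problem as a minimization over permutations and charge the first vertex activated in each component that receives no outside influence.

A second tradition describes a cascade by the sets it cannot enter. These are the cohesive sets of Morris (2000); see also Easley & Kleinberg (2010, Chapter 19) and Acemoglu et al. (2011). We take this point of view.

### 1.1 Contributions

We derive Theorems 1 and 3 of Melo et al. (2023), and with them their Lemma 1, from one lemma about a set $B$ of vertices of $H$. Each bound is a choice of $B$: the empty set, the complement of one vertex, or the set activated in $H$. We assume that the required fraction is positive, without which their Theorem 1 does not hold. The proofs of the bounds use no outside result, and they apply to any partition of the vertices.

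The bounds, the algorithm and the weighted problem are due to Melo et al. The induction in our lemma is the standard one for cohesive sets, and in Theorem 1 it expresses, in contrapositive form, the same obstruction that they locate at a source vertex. The new step, as far as we know, is to pool the incentives and transfer a confining set from $H$ to the original graph. This step replaces both of their arguments.

Section 2 fixes the model. Section 3 proves the bounds, with the theorems numbered as in Melo et al. (2023). Section 4 concludes.

## 2 PROBLEM DEFINITION

An instance is a nonempty finite directed graph $G'$ with a weight $d_{ij}>0$ on each arc $(i,j)$ and a threshold $t_i>0$ on each vertex $i$. In branch-and-bound, $G'$ is the sub-graph of the input graph $G$ that remains at the current node, but here it is arbitrary. We put $d_{ij}=0$ when $(i,j)$ is not an arc, and write

$$d(X,i)=\sum_{j\in X}d_{ji}$$

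for the influence of a set $X$ on a vertex $i$.

An *incentive vector* $\mathbf y$ assigns a nonnegative integer $y_i$ to each vertex, and its *cost* is $\sum_i y_i$. It generates the active sets

$$A_{-1}=\emptyset,\qquad A_\tau=A_{\tau-1}\cup\{i: y_i+d(A_{\tau-1},i)\ge t_i\}\quad(\tau=0,1,\dots).$$

These sets eventually stop growing, and we denote the final one by $A(\mathbf y)$.

**Problem 1 (LCIP).** *Given $G'$ and $\alpha\in(0,1]$, find an incentive vector $\mathbf y$ of minimum cost with $|A(\mathbf y)|\ge\lceil\alpha|V(G')|\rceil$.*

Melo et al. formally allow $\alpha=0$. This value must be excluded, since the optimum is then zero while their algorithm returns a positive number. One may also take the target to be $\lceil\alpha|V(G)|\rceil$. This only shrinks the feasible set, so every lower bound for Problem 1 remains valid.

We call a vertex set $B$ *closed* for $\mathbf y$ if

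$$y_i+d(B,i)<t_i\qquad\text{for every } i\notin B.$$

In any instance the final active set is closed, because the process has stopped.

## 3 LOWER BOUND ALGORITHM

We define the contracted graph for a general partition.

**Definition 1 (Condensed Graph).** *Partition $V(G')$ into nonempty parts. The condensed graph $H$ has one vertex $v$ for each part $C_v$, with*

$$t_v=\min_{i\in C_v}t_i,\qquad d_{uv}=\sum_{j\in C_u}\sum_{i\in C_v}d_{ji}\quad(u\ne v).$$

*Its arcs are the pairs $(u,v)$ with $u\neq v$ and $d_{uv}>0$. An incentive vector $\mathbf y$ on $G'$ gives the pooled vector $\mathbf Y$ on $H$, where $Y_v=\sum_{i\in C_v}y_i$.*

Pooling preserves the cost. When the parts are the strongly connected components, $H$ is the condensed component graph of Melo et al. Their algorithm is as follows.

> **Algorithm 1: Combinatorial Lower Bound** (Melo et al., 2023)
>
> 1. If $G'$ is strongly connected or $\alpha<1$, return $l_0=\min_{i\in V(G')}t_i$.
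> 2. Otherwise, form $H$ from the strongly connected components and return
> $$l_H=\sum_{v\in V(H)}\max\Big\{0,\;t_v-\sum_{u\ne v}d_{uv}\Big\}.$$

Both values are justified by the next lemma.

**Lemma 1.** *Let $H$ be any condensed graph of $G'$, and let $\mathbf y$ be an incentive vector on $G'$. If $B\subseteq V(H)$ is closed for $\mathbf Y$, then $A(\mathbf y)$ is contained in $X=\bigcup_{u\in B}C_u$.*

*Proof.* Let $i\notin X$, so that $i\in C_v$ for some $v\notin B$. The sum $Y_v$ includes $y_i$, and the sum $d(B,v)$ includes every arc from $X$ to $i$. Hence

$$y_i+d(X,i)\;\le\;Y_v+d(B,v)\;<\;t_v\;\le\;t_i. \tag{1}$$

Thus $A_{\tau-1}\subseteq X$ implies $A_\tau\subseteq X$, and the process starts from $A_{-1}=\emptyset$. □

**Theorem 1.** *For every $\alpha\in(0,1]$, Algorithm 1 returns a lower bound for the LCIP on $G'$. More generally, $l_0$ is a lower bound for every such $\alpha$, and if $\alpha=1$, then $l_H$ is a lower bound for every condensed graph $H$ of $G'$.*

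*Proof.* Fix any $H$ and any feasible $\mathbf y$. Some vertex is activated, so by Lemma 1 the empty set is not closed for $\mathbf Y$. That is, $Y_v\ge t_v\ge l_0$ for some $v$, and the cost is at least $l_0$.

If $\alpha=1$, every vertex is activated, so by Lemma 1 no set $V(H)\setminus\{v\}$ is closed for $\mathbf Y$. That is, $Y_v\ge t_v-\sum_{u\ne v}d_{uv}$ for every $v$. As $Y_v\ge0$, summing over $v$ shows that the cost is at least $l_H$. □

For completeness, we recall the running time, whose proof we do not change.

**Theorem 2.** *If $G'$ has $n$ vertices and $m$ arcs, Algorithm 1 uses $O(n+m)$ operations.*

*Proof.* The strongly connected components of a directed graph can be found in $O(n+m)$ time (Sharir, 1981). One pass over the vertices gives $l_0$ and every $t_v$. One pass over the arcs gives the total weight entering each component. □

### 3.1 The case of $\alpha<1$

For partial adoption, Melo et al. give each vertex of $H$ the weight $w(v)=|C_v|$ and consider the following problem.

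**Problem 2 (Weighted LCIP, WLCIP).** *Given $H$ and an integer $\kappa$, find an incentive vector on $H$ of minimum cost whose final active set has total weight at least $\kappa$.*

A third choice of $B$ shows that this problem is a relaxation of the LCIP.

**Theorem 3.** *Let $H$ be any condensed graph of $G'$, and let $\kappa$ be an integer. If $\mathbf y$ activates at least $\kappa$ vertices of $G'$, then $\mathbf Y$ is feasible for the WLCIP on $H$ and has the same cost. Hence the optimum of the WLCIP on $H$ is at most the least cost of activating $\kappa$ vertices of $G'$.*

*Proof.* The final active set $B$ of $\mathbf Y$ in $H$ is closed for $\mathbf Y$. By Lemma 1,

$$\kappa\le|A(\mathbf y)|\le\sum_{v\in B}|C_v|=\sum_{v\in B}w(v).\qquad\square$$

This covers both targets discussed by Melo et al., namely $\kappa=\lceil\alpha|V(G)|\rceil$ and $\kappa=\lceil\alpha|V(G')|\rceil$, with the same target used in the two problems. For $\kappa=|V(G')|$, all of $H$ must be activated. So, when $\alpha=1$, the optimum of the LCIP on $H$ is at most the optimum on $G'$, which is their Lemma 1.

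The following example shows what is gained by dropping acyclicity. For $k\ge2$, let $G'$ be the directed cycle $a_1,b_1,\dots,a_k,b_k$ with all thresholds equal to 2. Give weight 2 to the arcs $(a_j,b_j)$ and weight 1 to the others, and let $\alpha=1$. Since $G'$ is strongly connected, Algorithm 1 returns 2.

Now take the parts $\{a_j,b_j\}$. Then $H$ is a directed cycle on $k$ vertices with thresholds 2 and arc weights 1, and Theorem 1 gives the bound $k$. To activate all of $H$, every vertex needs an incentive of at least 1, and some vertex needs 2 to start the process. Theorem 3 therefore gives the bound $k+1$. This is the optimum on $G'$, attained by paying 2 to $a_1$ and 1 to each other $a_j$.

The construction in the original proof of Theorem 3 does not extend to this partition. It pays each vertex of $H$ its threshold minus the influence of all parts that contain an active vertex. Here that amounts to paying 1 everywhere, which activates nothing.

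## 4 CONCLUSION

For every positive required fraction, the dual bounds of Melo et al. (2023) follow from inequality (1). Strongly connected components give a partition that is quick to compute, but the validity of the bounds does not depend on that choice, and other partitions can give larger values. We have not studied how to find a good partition efficiently, nor how much it would help in branch-and-bound.
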